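\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{A Short Proof of Miao's Ordering Theorem\\
for Scalar Diffusions with Finite Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a scalar diffusion controlled through finitely many actions whose
drifts and variances are independent of the state and H\"older continuous in
time, with variances bounded away from zero. The objective is a terminal cost
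$G\in C^2$ whose second derivative lies between two positive constants. Under
further conditions on $G$, Miao proved that the value function $v$ is
uniformly convex and that $v_x/v_{xx}$ is strictly increasing, so that the
optimal actions occupy ordered intervals. We give a short proof of this
theorem that never differentiates the Bellman equation. The equation for the
Legendre transform of $v$ is invariant under a dilation. The difference
between the transform and its dilate solves a linear parabolic equation
without drift, and its convexity expresses the monotonicity of $v_x/v_{xx}$.
Beyond the dynamic programming and interior regularity used in the original
proof, only the classical maximum principle is needed. The sole further
condition we require is that $G'/G''$ be nondecreasing, which is also necessary
for $v_x/v_{xx}$ to be increasing at all positive times.
\end{abstract}

\section{Introduction}
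A controller steers a scalar diffusion over a finite horizon by choosing one
of finitely many actions at each instant. Action $i$ produces drift $-\beta_i$
and variance rate $a_i$, which may depend on time but not on the state. The aim
is to minimize the expectation of a terminal cost $G$. Wherever the value
function satisfies $v_{xx}>0$, the best action minimizes $a_i/2-\beta_iR$,
where $R=v_x/v_{xx}$. The geometry of the optimal policy is therefore decided
by the single function $R$. For uniformly nondegenerate, H\"older continuous
coefficients and a class of uniformly convex costs, Miao \cite{Miao} proved
that $v_{xx}$ has positive upper and lower bounds and that $R$ is strictly
increasing in the state. It follows that the actions used on open sets are the
vertices of a lower convex hull, each on one interval and in hull order.

The only proof of this theorem known to us occupies the three appendices of
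\cite{Miao}. It obtains the bounds on $v_{xx}$ from a smoothed Hamiltonian and
Gaussian kernel estimates. It then differentiates the equation for the
Legendre transform twice, which gives weak equations for $R$ on two
half-lines. Comparing their solutions with dilated copies involves Minty's
argument, continuity of $v_{xx}$ up to the initial time, a Kato inequality, a
weighted $L^1$ estimate with a separate analysis at each endpoint, and a
positivity lemma for an adjoint equation. Miao and Bai \cite{MiaoBai} use the
same twice-differentiated equation for a quadratic cost and an interval of
controls, where the Hamiltonian is smoother.

Two older lines of work are relevant. In portfolio selection, $-v_x/v_{xx}$ is
the risk tolerance. Borell \cite{Borell} showed that it inherits monotonicity
from the utility function, and Bian, Miao, and Zheng \cite[Section~6.2]{BMZ}
gave a proof by duality. The dual equation is linear in those models, whereas
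here it is fully nonlinear. In option pricing, it is well known that scalar
diffusions without drift preserve convexity \cite{EJS,Hobson,JansonTysk}; see
\cite{BLU} for a recent treatment with Lipschitz volatility. Our proof reduces
Miao's theorem to a strict form of this second fact, which we prove directly
for bounded, uniformly positive coefficients that need not be continuous.

The obstacle in the finite-action problem is that the Hamiltonian has corners,
so differentiating the equation leads to weak solutions. Our main contribution
is to make the comparison before any differentiation. Let $H(\tau,p)$ be the
Legendre transform of $v$ in the state, and for $c>1$ put
\[
 U(\tau,p)=c^{-1}H(\tau,cp)-H(\tau,p).
\]
The two terms solve the same equation. The drifts cancel on subtraction and
leave $U_\tau=DU_{pp}$ with $D$ between positive constants. Moreover, $U_{pp}$
is $c-1$ times a difference quotient of $R$ in the variable $p=v_x$. Strict
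convexity of $U$ thus gives strict monotonicity of $R$. The argument works with
classical solutions on the whole line, and $p=0$ is not a singular point.

The Legendre equation and the idea of comparing dilates come from \cite{Miao}.
Indeed, $|p|U_{pp}$ is the difference studied in Appendix~C of that paper. The
new step is to work with $U$ itself. The three-point function that we use to
prove convexity is an analytic form of Hobson's coupling of three independent
paths \cite{Hobson}, and is a determinant of the kind introduced by Karlin and
McGregor \cite{KarlinMcGregor}. We obtain the lower bound on $v_{xx}$ from a
two-point function and an explicit barrier, following the doubling method of
Kruzhkov \cite{Kruzhkov}; see also \cite{AndrewsClutterbuck}.

We recover the derivative bounds, strict order, and ordered active set of
\cite[Proposition~3.1 and Theorems~3.6 and~4.1]{Miao} in full, with explicit
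constants and weaker hypotheses on the cost. It suffices that $G\in C^2$, that
$G''$ lie between positive constants, and that $G'/G''$ be nondecreasing. No
result of \cite{Miao} is used. The estimate there for rounding a continuous
control is independent of the ordering theorem and is not revisited.

Section~\ref{sec:model} gives the model and the standard results on which the
proof rests. Section~\ref{sec:order} proves strict order, and
Section~\ref{sec:feedback} deduces the threshold policy. The two
maximum-principle computations are in Appendices~\ref{app:bounds}
and~\ref{app:convexity}.

\section{Control problem, assumptions, and standard results}\label{sec:model}
Let $T>0$, let $\mathcal I=\{1,\dots,N\}$, and let $\tau\in[0,T]$ denote the
time remaining. An admissible system consists of a filtered probability space
satisfying the usual conditions, a Brownian motion $W$, and a progressively
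measurable $\mathcal I$-valued process $I$. Its state is
\begin{equation}\label{eq:state}
 X_s=x-\int_0^s\beta_{I_r}(\tau-r)\,dr
 +\int_0^s\sqrt{a_{I_r}(\tau-r)}\,dW_r,\qquad 0\le s\le\tau.
\end{equation}
The value $v(\tau,x)$ is the infimum of $\E\,G(X_\tau)$ over all admissible
systems. The associated Bellman equation is
\begin{equation}\label{eq:hjb}
 v_\tau=\min_{i\in\mathcal I}
 \Bigl\{\frac{a_i(\tau)}2v_{xx}-\beta_i(\tau)v_x\Bigr\},
\end{equation}
with $v(0,\cdot)=G$.

\begin{assumption}\label{ass:main}
There are $\alpha\in(0,1)$ and positive constants
$\underline a,\overline a,\overline\beta,m,M$ such that:
\begin{enumerate}[label=(A\arabic*)]
\item $a_i,\beta_i\in C^{\alpha/2}([0,T])$,
$\underline a\le a_i\le\overline a$, and $|\beta_i|\le\overline\beta$ for
every $i$;
\item $G\in C^2(\R)$ and $m\le G''\le M$;
\item $R_G:=G'/G''$ is nondecreasing.
\end{enumerate}
\end{assumption}

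These conditions follow from \cite[Assumption~2.1]{Miao}, which also asks that
$G\in C^{3+\alpha}_{\rm loc}$, that $G''$ be globally H\"older continuous, and
that $R_G'$ lie between positive constants.

For an open set $O\subset\R^n$, let $\cC(O)$ be the class of functions that are
continuous on $[0,T]\times\overline O$, are $C^{1,2}$ on $(0,T]\times O$, and
grow at most polynomially in space, uniformly in time. All our linear operators
have the form
\begin{equation}\label{eq:L}
 \cL=\partial_\tau-\sum_{j=1}^nA_j(\tau,\xi)\,\partial_{\xi_j}^2
 +\sum_{j=1}^nB_j(\tau,\xi)\,\partial_{\xi_j},
 \qquad A_j,B_j\text{ bounded},\quad \inf A_j>0.
\end{equation}
The coefficients need not be continuous.

The proof of the ordering theorem quotes three standard results. The first two
are also used in \cite{Miao}, and none concerns convexity or monotonicity of
solutions.

\begin{enumerate}[label=(S\arabic*)]
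\item \emph{Dynamic programming} (\cite[Chapter~3]{Krylov},
\cite[Chapters~IV--V]{FlemingSoner}). Under (A1)--(A2), $v$ is continuous on
$[0,T]\times\R$, satisfies $|v|\le C(1+x^2)$, and is a viscosity solution of
\eqref{eq:hjb}.
\item \emph{Interior regularity} \cite{Wang}. Under (A1), there is
$\theta\in(0,\alpha)$ such that every continuous viscosity solution of
\eqref{eq:hjb} on an open set is $C^{1+\theta/2,2+\theta}_{\rm loc}$ there.
\item \emph{Strong maximum principle} (\cite{Nirenberg},
\cite[Chapter~3, Section~3]{ProtterWeinberger}). Let $O$ be open and connected
and let $\cL$ be as in \eqref{eq:L}. Suppose $w\in C^{1,2}((0,T]\times O)$,
$w\ge0$, and $\cL w\ge0$. If $w(\tau_0,\xi_0)=0$ at a point of
$(0,T]\times O$, then $w=0$ on $(0,\tau_0]\times O$.
\end{enumerate}

In (S2) the first-order term is treated in the usual way. The interior gradient
estimate \cite{Wang,CKS} makes $v_x$ locally H\"older continuous. The equation
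then reads $v_\tau=F(\tau,x,v_{xx})$, with $F$ concave and uniformly elliptic
in its last argument and with H\"older coefficients, so
\cite[Theorems~1.1 and~4.13]{Wang} apply. Extending the coefficients as
constants beyond $T$, we conclude from (S1)--(S2) that
\begin{equation}\label{eq:regularity}
 v\in\cC(\R)\cap C^{1+\theta/2,2+\theta}_{\rm loc}((0,T]\times\R)
\end{equation}
and that \eqref{eq:hjb} holds pointwise for $0<\tau\le T$.

We subtract Bellman equations by means of an elementary fact. For real numbers
$b_i,b_i'$,
\begin{equation}\label{eq:subtract}
 \min_i(b_i-b_i')\le\min_ib_i-\min_ib_i'\le\max_i(b_i-b_i').
\end{equation}
A difference of minima is therefore a convex combination of the differences
$b_i-b_i'$. The same is true of a difference of maxima.

\section{Derivative bounds, the dual equation, and strict order}
\label{sec:order}

\subsection{Second-derivative bounds}

\begin{proposition}[Uniform convexity]\label{prop:bounds}
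Assume \textup{(A1)--(A2)} and put $\lambda=16\overline\beta^2/\underline a$.
Then
\begin{equation}\label{eq:bounds}
 \frac m2e^{-\lambda\tau}\le v_{xx}(\tau,x)\le M,
 \qquad 0\le\tau\le T,\quad x\in\R.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

Write $\mu=\frac m2e^{-\lambda T}$. By convexity, $v_x(\tau,0)$ lies between
$v(\tau,0)-v(\tau,-1)$ and $v(\tau,1)-v(\tau,0)$, so it is bounded on $[0,T]$.
Hence, for some constant $C$,
\begin{equation}\label{eq:gradient}
 \mu|x|-C\le|v_x(\tau,x)|\le M|x|+C.
\end{equation}

\subsection{The Legendre transform}
By \eqref{eq:bounds}, $v_x(\tau,\cdot)$ is an increasing $C^1$ diffeomorphism
of $\R$ for each $\tau\in[0,T]$. Denote its inverse by $\Xi(\tau,\cdot)$. Then
$\Xi(\tau,p)$ is the unique maximizer in
\[
 H(\tau,p):=\max_{x\in\R}\{px-v(\tau,x)\},
\]
and at each fixed time
\begin{equation}\label{eq:Hpp}
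 H_p=\Xi,\qquad
 H_{pp}=\frac1{v_{xx}(\tau,\Xi)}\in\Bigl[\frac1M,\frac1\mu\Bigr].
\end{equation}

\begin{lemma}[Dual equation]\label{lem:dual}
Under \textup{(A1)--(A2)}, $H\in\cC(\R)$ and
\begin{equation}\label{eq:dual}
 H_\tau=\max_{i\in\mathcal I}
 \Bigl\{\beta_i(\tau)p-\frac{a_i(\tau)}{2H_{pp}}\Bigr\}
 \qquad\text{on }(0,T]\times\R.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gradient}, $|\Xi|\le(|p|+C)/\mu$. Since $v$ is continuous, a limit
of maximizers is a maximizer, so uniqueness makes $\Xi$ continuous on
$[0,T]\times\R$. Thus $H$ is continuous with quadratic growth, and $H_p,H_{pp}$
are continuous for $\tau>0$. With $x=\Xi(\tau,p)$ and $x'=\Xi(\tau',p)$, the
definition of $H$ gives
\[
 v(\tau,x)-v(\tau',x)\le H(\tau',p)-H(\tau,p)\le v(\tau,x')-v(\tau',x').
\]
As $v_\tau$ is continuous, it follows that $H_\tau=-v_\tau(\tau,\Xi)$ for
$\tau>0$. Substituting $v_x=p$ and $v_{xx}=1/H_{pp}$ into \eqref{eq:hjb} gives
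\eqref{eq:dual}.
\end{proof}

\subsection{From convexity to strict spatial order}
We need one fact about linear equations without drift.

\begin{lemma}[Strict convexity]\label{lem:convexity}
Let $U\in\cC(\R)$ satisfy $U_\tau=D(\tau,p)U_{pp}$ on $(0,T]\times\R$, where
$D$ lies between two positive constants. If $U(0,\cdot)$ is convex and not
affine, then $U(\tau,\cdot)$ is strictly convex for every $\tau\in(0,T]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convexity}.
\end{proof}

\begin{theorem}[Strict spatial order]\label{thm:order}
Under Assumption~\ref{ass:main}, $R=v_x/v_{xx}$ is continuous on
$(0,T]\times\R$, and $R(\tau,\cdot)$ is a strictly increasing bijection of $\R$
for every $\tau\in(0,T]$.
\end{theorem}
\begin{proof}
Continuity follows from \eqref{eq:regularity} and \eqref{eq:bounds}. Put
\[
 \rho(\tau,p):=R(\tau,\Xi(\tau,p))=pH_{pp}(\tau,p).
\]
This function has the sign of $p$ and satisfies $|\rho|\ge|p|/M$, so
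$R(\tau,\cdot)$ is onto. It remains to show that $\rho(\tau,\cdot)$ is strictly
increasing for $\tau>0$. For $c>1$ define
\[
 H^c(\tau,p)=c^{-1}H(\tau,cp),\qquad U^c=H^c-H\in\cC(\R).
\]

\emph{Step 1: $U^c$ solves an equation without drift.}
We have $H^c_{pp}(\tau,p)=cH_{pp}(\tau,cp)$. Evaluating \eqref{eq:dual} at $cp$
and dividing by $c$ shows that $H^c$ also solves \eqref{eq:dual}. For each
action,
\[
 \Bigl(\beta_ip-\frac{a_i}{2H^c_{pp}}\Bigr)
 -\Bigl(\beta_ip-\frac{a_i}{2H_{pp}}\Bigr)
 =\frac{a_i}{2H_{pp}H^c_{pp}}\,U^c_{pp}.
\]
By \eqref{eq:subtract} and \eqref{eq:Hpp}, therefore,
\begin{equation}\label{eq:U}
 U^c_\tau=D\,U^c_{pp},\qquad
 \frac{\underline a\mu^2}{2c}\le D(\tau,p)\le\frac{\overline aM^2}{2c}.
\end{equation}

\emph{Step 2: convexity of $U^c$ expresses monotonicity of $\rho$.}
For $0\le\tau\le T$ we have $U^c_{pp}(\tau,0)=(c-1)H_{pp}(\tau,0)>0$ and
\begin{equation}\label{eq:quotient}
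 U^c_{pp}(\tau,p)=(c-1)\,\frac{\rho(\tau,cp)-\rho(\tau,p)}{cp-p},
 \qquad p\ne0.
\end{equation}
Any two distinct nonzero numbers of the same sign can be written as $p$ and
$cp$ with $c>1$. Since $\rho$ has the sign of $p$, it follows that
\begin{equation}\label{eq:equivalence}
 \rho(\tau,\cdot)\text{ is nondecreasing}
 \quad\Longleftrightarrow\quad
 U^c(\tau,\cdot)\text{ is convex for every }c>1.
\end{equation}

\emph{Step 3: strict monotonicity.}
By (A3), $\rho(0,\cdot)=R_G\circ(G')^{-1}$ is nondecreasing. Each
$U^c(0,\cdot)$ is thus convex, and it is not affine because
$U^c_{pp}(0,0)>0$. Fix $\tau>0$. By \eqref{eq:U} and
Lemma~\ref{lem:convexity}, each $U^c(\tau,\cdot)$ is strictly convex, so
$\rho(\tau,\cdot)$ is nondecreasing. If it were not strictly increasing, it
would be constant on a nonempty open interval $J\subset\R\setminus\{0\}$. For
$c$ close to $1$, the open interval $J\cap c^{-1}J$ is nonempty, and
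$U^c_{pp}(\tau,\cdot)$ would vanish there by \eqref{eq:quotient}. This
contradicts strict convexity.
\end{proof}

\begin{remark}[Necessity of the shape condition]\label{rem:necessity}
Assume only (A1)--(A2), and suppose that $R(\tau,\cdot)$ is nondecreasing along
a sequence $\tau\downarrow0$. By \eqref{eq:equivalence}, each $U^c(0,\cdot)$ is
a pointwise limit of convex functions and hence convex. Applying
\eqref{eq:equivalence} at $\tau=0$ gives (A3).
\end{remark}

\section{The ordered feedback and its verification}\label{sec:feedback}
Fix $\tau$ and consider the points $P_i=(\beta_i(\tau),a_i(\tau)/2)$, keeping
one label for each distinct point. Their lower convex hull is the graph of the
largest convex function on $[\min_i\beta_i,\max_i\beta_i]$ that lies on or below
all of them. List its vertices, that is, its endpoints and corners, from left
to right as $P_{j_1},\dots,P_{j_K}$. The slopes of its edges are
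\[
 \kappa_k(\tau)=\frac{a_{j_{k+1}}(\tau)-a_{j_k}(\tau)}
 {2\,(\beta_{j_{k+1}}(\tau)-\beta_{j_k}(\tau))},
 \qquad \kappa_1<\dots<\kappa_{K-1}.
\]

\begin{theorem}[Ordered active set]\label{thm:active}
Let Assumption~\ref{ass:main} hold and let $\tau\in(0,T]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $1\le k<K$, the equation $R(\tau,s)=\kappa_k(\tau)$ has a unique
solution $s_k(\tau)$, and $s_1<\dots<s_{K-1}$.
\item Put $s_0=-\infty$ and $s_K=+\infty$. On $(s_{k-1},s_k)$, the minimum in
\eqref{eq:hjb} is attained only by $j_k$, up to duplicate labels. A point
strictly above the lower hull never attains it.
\item Each $s_k$ is continuous on every interval of positive times on which the
list $j_1,\dots,j_K$ is fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is immediate from Theorem~\ref{thm:order}.

The $i$th term in \eqref{eq:hjb} equals $v_{xx}L_i(R)$, where
$L_i(r)=a_i/2-\beta_ir$ and $v_{xx}>0$. Since
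\[
 L_{j_{k+1}}(r)-L_{j_k}(r)=(\beta_{j_{k+1}}-\beta_{j_k})(\kappa_k-r),
\]
the vertex $j_k$ is strictly better than every other vertex when
$r=R(\tau,x)$ with $s_{k-1}<x<s_k$. Each $P_i$ is a convex combination of
vertices plus a nonnegative vertical shift, and $L_i(r)$ is linear in $P_i$ and
strictly increasing in its second coordinate. This proves (ii).

In (iii), $\kappa_k$ is continuous. Fix $\tau_0$ in the interval and
$\varepsilon>0$. The strict inequalities
\[
 R(\tau,s_k(\tau_0)-\varepsilon)<\kappa_k(\tau)
 <R(\tau,s_k(\tau_0)+\varepsilon)
\]
hold at $\tau=\tau_0$, hence for nearby $\tau$. They force
$|s_k(\tau)-s_k(\tau_0)|<\varepsilon$.
\end{proof}

For completeness we add the usual verification argument; compare
\cite[Theorem~4.2]{Miao}. Let $i^*(\tau,x)$ be any Borel choice of a minimizer
in \eqref{eq:hjb}, with $i^*(0,\cdot)=1$. The least minimizing label is such a
choice, because the finitely many terms are continuous.

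\begin{proposition}[Verification]\label{prop:verification}
Under \textup{(A1)--(A2)}, for every $(\tau,x)$ there is an admissible system
with $I_s=i^*(\tau-s,X_s)$, and every such system is optimal.
\end{proposition}
\begin{proof}
A stochastic differential equation with bounded Borel coefficients and
uniformly positive diffusion coefficient has a weak solution
\cite[Section~2.6]{Krylov}. This gives existence. For any admissible system and
$0<\delta<\tau$, apply It\^o's formula to $v(\tau-s,X_s)$ on $[0,\tau-\delta]$.
The stochastic integral is a martingale, by \eqref{eq:gradient} and
$\E\sup_sX_s^2<\infty$. Hence \eqref{eq:hjb} gives
$\E\,v(\delta,X_{\tau-\delta})\ge v(\tau,x)$, with equality under the feedback
$i^*$. Now let $\delta\downarrow0$, using (S1) and dominated convergence.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass:main}, the ordered feedback results from two
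symmetries. Subtracting a translate of $v$ gives a linear equation that
preserves a positive slope, and this makes $v$ uniformly convex. Subtracting
$H$ from its dilate gives a linear equation that preserves convexity, and this
makes $v_x/v_{xx}$ increasing. The corners of the Hamiltonian play no role in
either step. As in \cite{Miao}, we obtain continuity of the switching curves
while the hull labels are fixed, and make no claim about their
differentiability.

\appendix

\section{Second-derivative bounds: a two-point comparison}\label{app:bounds}
We first recall the weak maximum principle on unbounded domains.

\begin{lemma}\label{lem:max}
Let $O\subset\R^n$ be open, let $\cL$ be as in \eqref{eq:L}, and let
$w\in\cC(O)$ satisfy $\cL w\ge0$. If $w\ge0$ on $\{0\}\times O$ and on
$[0,T]\times\partial O$, then $w\ge0$ everywhere.
\end{lemma}
\begin{proof}
For $\gamma>\max_j\sup(A_j+|B_j|)$, the function
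$\Psi=e^{\gamma\tau}\sum_j\cosh\xi_j$ satisfies $\cL\Psi>0$. For
$\varepsilon>0$, $w+\varepsilon\Psi$ tends to $+\infty$ as $|\xi|\to\infty$,
uniformly in time. If it took a negative value, it would attain its minimum in
$(0,T]\times O$. At that point $\cL(w+\varepsilon\Psi)\le0$, which is
impossible. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
The case $\tau=0$ is (A2). The upper bound is the standard semiconcavity
estimate. In \eqref{eq:state}, $Y=X_\tau-x$ does not depend on $x$. Thus
$v(\tau,x)-Mx^2/2$ is the infimum of the concave functions
$x\mapsto\E\,G(x+Y)-Mx^2/2$, and is concave.

For the lower bound, fix $h>0$ and put
$f(\tau,x)=[v(\tau,x+h)-v(\tau,x)]/h$. Then $f\in\cC(\R)$ and
$f_x(0,\cdot)\ge m$. Translates of $v$ solve \eqref{eq:hjb}, so
\eqref{eq:subtract} gives
\[
 f_\tau=A(\tau,x)f_{xx}-B(\tau,x)f_x,\qquad
 \frac{\underline a}2\le A\le\frac{\overline a}2,\qquad
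 |B|\le\overline\beta.
\]
Set $\nu=4\overline\beta/\underline a$, so that $\lambda=\underline a\nu^2$,
and define
\[
 g(d)=d-\frac{1-e^{-\nu d}}{2\nu},\qquad d\ge0.
\]
Then $g(0)=0$ and $\frac12=g'(0)\le g'\le1$, so $d/2\le g(d)\le d$. Also
$g''(d)=\frac\nu2e^{-\nu d}$ is positive and at least $\frac\nu2(1-\nu d)$.
Therefore
\begin{equation}\label{eq:barrier}
 \lambda g+\underline a\,g''
 \ge\frac{\underline a\nu^2d}2+\frac{\underline a\nu}2(1-\nu d)
 =2\overline\beta.
\end{equation}
On $O=\{x<y\}$ consider
\begin{align*}
 w(\tau,x,y)&=f(\tau,y)-f(\tau,x)-me^{-\lambda\tau}g(y-x),\\
 \cL&=\partial_\tau-A(\tau,x)\partial_x^2-A(\tau,y)\partial_y^2
 +B(\tau,x)\partial_x+B(\tau,y)\partial_y.
\end{align*}
The operator annihilates $f(\tau,x)$ and $f(\tau,y)$. Hence, by
\eqref{eq:barrier},
\[
 \cL w=me^{-\lambda\tau}\Bigl\{\lambda g+[A(\tau,x)+A(\tau,y)]g''
 -[B(\tau,y)-B(\tau,x)]g'\Bigr\}\ge0.
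\]
Moreover $w=0$ when $x=y$, and $w\ge0$ at $\tau=0$ because $g(d)\le d$.
Lemma~\ref{lem:max} gives $w\ge0$. Dividing by $y-x$ and letting
$y\downarrow x$ yields $f_x\ge\frac m2e^{-\lambda\tau}$. Finally, let
$h\downarrow0$.
\end{proof}

\section{Strict convexity: a three-point comparison}\label{app:convexity}

\begin{proof}[Proof of Lemma~\ref{lem:convexity}]
On the connected open set $O=\{p<q<r\}\subset\R^3$ define
\[
 w(\tau,p,q,r)=(r-q)U(\tau,p)-(r-p)U(\tau,q)+(q-p)U(\tau,r).
\]
Convexity of $U(\tau,\cdot)$ means that $w(\tau,\cdot)\ge0$ on $O$, and strict
convexity means that $w(\tau,\cdot)>0$ on $O$. The function $U(\tau,\cdot)$ is
affine exactly when $w(\tau,\cdot)\equiv0$.

Each term of $w$ is affine in the two variables at which $U$ is not evaluated.
Consequently
\[
 w_{pp}=(r-q)U_{pp}(\tau,p),\qquad
 w_{qq}=-(r-p)U_{pp}(\tau,q),\qquad
 w_{rr}=(q-p)U_{pp}(\tau,r),
\]
and the equation for $U$ gives
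\[
 w_\tau=D(\tau,p)w_{pp}+D(\tau,q)w_{qq}+D(\tau,r)w_{rr}.
\]
The function $w$ belongs to $\cC(O)$ and is nonnegative at $\tau=0$. It
vanishes on $\partial O$, where $p=q$ or $q=r$. By Lemma~\ref{lem:max},
$w\ge0$. If $w$ vanished at a point of $O$ at some time $\tau_0>0$, then (S3)
would give $w=0$ on $(0,\tau_0]\times O$. By continuity $w(0,\cdot)\equiv0$, so
$U(0,\cdot)$ would be affine. Hence $w>0$ on $(0,T]\times O$.
\end{proof}

\end{document}
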